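# Gossip bandits reach linear speedup after log log N rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szörényi et al. (2013) studied $N$ peers that play the same $K$-armed stochastic bandit and gossip with two random neighbors per round. Given a lower bound $d$ on the gaps, their algorithm pulls a fixed suboptimal arm with probability $O(1/(d^2Nt))$ in round $t$, after a burn-in of order $\log N$. We shorten the burn-in to order $\log\log N$, remove the need to know $d$, and bring the leading constant within a factor $1+\eta$ of the Bernoulli Lai–Robbins constant, for any $\eta>0$. The network model and the message size are unchanged, and the bound has no additive terms. In a large network the bound holds for an arm of gap $\Delta$ from round $\log_3(2K(1+\Delta^{-2})\ln N)+\eta$ onward. For small gaps this threshold is sharp: $2\eta$ rounds earlier, no algorithm has linear speedup, even with unlimited messages. We also determine the optimal burn-in up to a constant factor for networks of every size.

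## 1. Introduction

A rumor needs about $\log N$ rounds of gossip to reach $N$ peers. It is natural to expect the same wait before a peer can decide as reliably as a learner who sees all the data. We show that in the stochastic bandit problem the wait is exponentially shorter, and we determine its length.

### 1.1. Multi-armed bandits

There are $K\ge2$ arms, with reward distributions on $[0,1]$ and means $\mu_1,\dots,\mu_K$. Fix an optimal arm $i^*$, which need not be unique, and write $\mu^*=\mu_{i^*}$ and $\Delta_i=\mu^*-\mu_i$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy.

Consider a policy whose regret is subpolynomial on every Bernoulli instance. Lai & Robbins (1985) proved that if $0<\mu_i<\mu^*<1$, its first $n$ plays include at least $(1-o(1))\ln n/\mathrm{kl}(\mu_i,\mu^*)$ pulls of arm $i$ in expectation. The benchmark for the probability of pulling $i$ at play $n$ is therefore $1/(n\,\mathrm{kl}(\mu_i,\mu^*))$.

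### 1.2. P2P networks

We use the PERFECTOVERLAY model of Szörényi et al. (2013). In each round a uniformly random 2-regular simple graph is drawn on the $N\ge3$ peers, independently of the past. All peers simultaneously send a message to their two neighbors. Each peer $j$ then pulls an arm $i_{j,t}$ and observes a fresh independent reward. The peers know $N$, $K$ and the round number $t$.

### 1.3. P2P stochastic bandits and our results

The main theorem of Szörényi et al. assumes a known $d$ with $0<d\le\min_{i\ne i^*}\Delta_i$. For their algorithm P2P-$\epsilon$-GREEDY with parameter $c$, it gives

$$\mathbb P[i_{j,t}=i]\le \frac{c}{d^2Nt}+(\text{two estimation terms})+\frac{4608}{\Delta_i^2}N^32^{-t/2}.$$

The last term exceeds 1 for all $t\le6\log_2N$. We prove instead that

$$\mathbb P[i_{j,t}=i]\le\frac{1+\eta}{\kappa_iNt},\tag{1}$$

where $\eta$ is an accuracy parameter. Here $\kappa_i\ge2\Delta_i^2$ always, and $\kappa_i=\mathrm{kl}(\mu_i,\mu^*)$ when both means lie in $[2\eta,1-2\eta]$. The burn-in is governed by

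$$t^\circ(\Delta)=\ln\frac{K\ln N}{\Delta}+\frac{K\ln K}{N\Delta^2},\qquad t^\star(\Delta)=\log_3\!\big(2K(1+\Delta^{-2})\ln N\big).$$

Theorem 1 establishes (1) after $O(t^\circ(\Delta_i))$ rounds in every network, and after $t^\star(\Delta_i)+\eta$ rounds in large networks. Theorem 9 gives matching worst-case lower bounds. The constant in (1) is also optimal for Bernoulli arms with such means, up to the factor $1+\eta$. Indeed, a single learner can simulate the network, and summing (1) over peers and rounds meets the Lai–Robbins bound.

The short burn-in is possible because an error probability of $1/N$ requires only about $\log N$ samples, and a peer can hear about $3^t$ samples by round $t$. The harder part is to maintain (1) in every later round without knowing the gaps.

### 1.4. Related research

Most later work on decentralized bandits bounds cumulative regret. Martínez-Rubio et al. (2019) obtain the centralized regret, up to a constant factor, plus a spectral term proportional to $N\ln N$. Lalitha & Goldsmith (2020) and Newton et al. (2021) obtain asymptotically optimal rates as the horizon $T$ grows. Barnea et al. (2025) prove individual regret $O(\sum_i\log T/(N\Delta_i)+K^2+K\sqrt{\log T})$ on any fixed connected graph. Bounds of this kind do not imply (1). Even constant regret per peer allows an error probability of $1/t^2$, which exceeds $1/(Nt)$ until round $N$. Lazarsfeld & Alistarh (2023) obtain consensus on the best arm in $\tilde O(\sqrt N)$ rounds, with memoryless peers and a different reward model.

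For a single learner, Seldin & Lugosi (2017) replace the known gap in $\epsilon$-GREEDY (Auer et al., 2002) by an estimate $\hat\Delta$, and explore at a rate of order $\ln t/(t\hat\Delta^2)$. Our rule builds on this idea. Zhan et al. (2025) prove that the per-round regret of Tsallis-INF is $O(1/t)$. Comparing "count times empirical divergence" with a logarithmic threshold is familiar from DMED (Honda & Takemura, 2010). Our confidence levels and peeling arguments follow Audibert & Bubeck (2009) and Ménard & Garivier (2017).

Errors that decay doubly exponentially with depth are known for hypothesis testing on trees (Kanoria & Tamuz, 2011; Kanoria & Montanari, 2011). Our opening phase uses the same effect. The doubling epochs and the three-stage delay come from Szörényi et al. (2013). The contraction of gossip averaging goes back to Kempe et al. (2003).

## 2. P2P-SETTLE: a peer-to-peer bandit algorithm without a gap parameter

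Fix $\eta\in(0,1/4]$ and set

$$\delta=\eta/100,\quad B=\delta^{-4},\quad R=\lceil\log_3(1/\delta)\rceil,\quad T_\ell=2^\ell\lceil B\ln N\rceil,\quad \tau_\ell=NT_\ell .$$

Rounds $1,\dots,T_0$ form the *opening*. *Epoch* $\ell\ge0$ consists of the rounds $T_\ell<t\le T_{\ell+1}$, so it contains $\tau_\ell$ pulls.

For real $p\le q$ define

$$\kappa(p,q)=\int_p^q\frac{x-p}{\max\{x(1-x),\eta\}}\,dx .$$

Put $\kappa(p,q)=0$ for $p>q$, and $\kappa_i=\kappa(\mu_i,\mu^*)$. Without the truncation the integral is $\mathrm{kl}(p,q)$. Hence $\kappa\le\mathrm{kl}$ on $[0,1]^2$, with equality if $2\eta\le p\le q\le1-2\eta$. The denominator lies in $[\eta,1/4]$, so

$$2(q-p)_+^2\le\kappa(p,q)\le(q-p)_+^2/(2\eta).\tag{2}$$

The function $\kappa$ is nonincreasing in $p$ and nondecreasing in $q$. Both partial derivatives are at most $(q-p)_+/\eta$ in absolute value. With (2), this gives

$$\big|\sqrt{\kappa(p,q)}-\sqrt{\kappa(p',q')}\big|\le(|p-p'|+|q-q'|)/\eta.\tag{3}$$

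Each peer keeps three registers, OLD, MID and NEW, all initially zero. A register holds a reward total and a count for each arm. A message therefore consists of six real vectors of length $K$, as in P2P-$\epsilon$-GREEDY. To *enter a pull with weight $w$* means to add $w$ times its reward to the arm's total and $w$ to the arm's count.

**Algorithm 1: P2P-SETTLE at peer $j$ in round $t$**

1. Replace each register by the average of the peer's own copy and its two neighbors' copies.
2. Choose an arm as follows.
   - If $t\le R$, choose uniformly at random.
   - If $R<t\le T_0$, maximize total/count in NEW among the arms with positive count.
   - If $t>T_0$, use the sampling rule below.
3. Pull the arm and replace its reward $\xi$ by a Bernoulli($\xi$) bit.
4. If $t=1$, enter the pull in OLD with weight $N$. If $t\le R$, enter it in NEW with weight $3^{-t}$. If $t>T_0$, enter it in NEW with weight $N$.
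5. If $t=T_0$, clear NEW. If $t=T_\ell$ with $\ell\ge1$, add MID to OLD, overwrite MID with NEW, and clear NEW.
6. If $t=T_\ell$ with $\ell\ge0$, make a copy of OLD and round its entries to the nearest integers. This copy is the *snapshot* for epoch $\ell$.

**The sampling rule.** In epoch $\ell$, let $n_k$ and $\hat\mu_k$ be the count and the mean reward of arm $k$ in the snapshot. Define

$$L_k=\hat\mu_k-2\sqrt{\frac{\ln(\tau_\ell/n_k)}{n_k}},\qquad\theta=\max_kL_k,\qquad\hat\kappa_k=\kappa(\hat\mu_k,\theta),$$

with $L_k=-\infty$ if $n_k=0$. The *leader* is the first arm that maximizes $L_k$. Arm $k$ is *settled* if $n_k\ge1$ and $\hat\kappa_k\ge\lambda_\ell(n_k)$, where

$$\lambda_\ell(n)=\max\left\{\frac{b_\ell\ln(\tau_\ell/n)}{n},\ \frac{2BK\ln K}{\tau_\ell}\right\},\qquad b_\ell=\begin{cases}B&\ell\le1,\\(1+2\delta)^2&\ell\ge2.\end{cases}$$

In round $t$, arm $k$ is assigned the probability

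$$p_k=\begin{cases}(1+\eta/2)/(\hat\kappa_kNt)&\text{if $k$ is settled},\\ 1/K&\text{if $k$ is unsettled and }\ell\le1,\\ \min\{1/K,\ 32(n_k+\ln\tau_\ell)/\tau_\ell\}&\text{if $k$ is unsettled and }\ell\ge2.\end{cases}$$

Each $p_k$ is at most $1/K$. The remaining probability goes to the leader.

The rule is designed so that a settled arm gathers evidence slightly faster than its threshold grows. It therefore tends to stay settled. An unsettled arm is sampled often enough for its count to grow geometrically. The cap in the third case keeps the occasional unsettling of a bad arm from affecting the leading constant.

## 3. Analysis

**Theorem 1.** *For every $\eta\in(0,1/4]$ there is a constant $C_\eta$ with the following property. For all $N\ge3$ and $K\ge2$, all reward distributions on $[0,1]$, every peer $j$ and every arm $i$ with $\Delta_i>0$, P2P-SETTLE satisfies*

$$\mathbb P[i_{j,t}=i]\le\frac{1+\eta}{\kappa_iNt}\le\frac{1+\eta}{2\Delta_i^2Nt}$$

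*in every round $t$ such that either*

*(a) $t\ge C_\eta\,t^\circ(\Delta_i)$, or*

*(b) $t\ge t^\star(\Delta_i)+\eta$ and $N\ge C_\eta(K/\Delta_i^2)^7$.*

Summing over rounds gives a regret bound.

**Corollary 2.** *Let $\tilde t=\lceil C_\eta t^\circ(\Delta_{\min})\rceil$, where $\Delta_{\min}$ is the smallest positive gap. The expected regret of each peer in rounds $\tilde t+1,\dots,T$ is at most $\frac{1+\eta}{N}\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kappa_i}\ln T$. For a fixed instance, $\tilde t=O(\log\log N)$.*

Throughout this section, $c$ and $C$ denote positive constants that depend only on $\eta$ and may change between occurrences. "Large" means larger than such a constant. We fix $i$ and abbreviate $\Delta=\Delta_i$ and $\kappa=\kappa_i$. By (2), $2\Delta^2\le\kappa\le1/(2\eta)$.

Let $W_t$ be the averaging matrix of round $t$. It has entries $1/3$ on the diagonal and on the edges, so it is symmetric and doubly stochastic. We begin with the opening.

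**Lemma 3.** *If $N/(K/\Delta^2)^7$ is large and $t^\star(\Delta)+\eta\le t\le T_0$, then $\mathbb P[i_{j,t}=i]\le N^{-1-c}$.*

*Proof.* Let $t_1=\lceil t^\star(\Delta)+\eta\rceil$. Since $N$ is large, $R<t_1\le t$. Let $x_a$ be row $j$ of $W_tW_{t-1}\cdots W_{t-a+1}$, and let $x_0$ be the indicator of $j$. When $j$ chooses in round $t$, the pull of peer $u$ in round $r\le R$ has weight $3^{-r}x_{t-r}(u)$ in NEW.

Reveal the graphs backward in time. The support of $x_a$ has at most $3^a$ peers. Call step $a$ *bad* if two of them are within distance 2 in the graph of round $t-a$. By symmetry, a fixed pair is within distance 2 with probability at most $4/(N-1)$. So step $a$ is bad with conditional probability at most $3\cdot9^a/N$. If $Z$ counts the bad steps among $a=0,\dots,t_1-2$, then

$$\mathbb P[Z\ge z]\le\beta^z\quad(z=1,2),\qquad\text{where }\beta=9^{t_1}/N\le CN^{-5/7}\ln^2N .$$

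No step increases $\|x_a\|_\infty$, and a step that is not bad divides it by 3. Hence every weight is at most $3^{-r+Z-\min\{t-r,\,t_1-1\}}\le3^{Z-t_1}$. Divide all weights by $3^{Z-t_1}$. The new weights $\omega$ lie in $[0,1]$ and sum to $M=\frac12(1-3^{-R})3^{t_1-Z}$.

Condition on the graphs. Let $A$ and $A^*$ be the total new weights of the pulls of $i$ and $i^*$. Given also the arms pulled in rounds $1,\dots,R$, Hoeffding's inequality bounds the probability of choosing $i$ by

$$\exp\Big(-\frac{2\Delta^2}{1/A+1/A^*}\Big)\le e^{-\Delta^2A}+e^{-\Delta^2A^*}.$$

The right side is also a valid bound when $A$ or $A^*$ is zero. The arms are independent and uniform, and $1-e^{-\Delta^2\omega}\ge\omega(1-e^{-\Delta^2})\ge\omega/(1+\Delta^{-2})$. So each of the two terms has conditional expectation

$$\prod_\omega\Big(1-\frac{1-e^{-\Delta^2\omega}}K\Big)\le\exp\Big(-\frac{M}{K(1+\Delta^{-2})}\Big)\le N^{-(1+\eta/2)3^{-Z}},$$

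where we used $(1-\delta)3^\eta\ge1+\eta/2$. Splitting according to $Z=0$, $Z=1$ and $Z\ge2$ gives

$$\mathbb P[i_{j,t}=i]\le2N^{-1-\eta/2}+2\beta N^{-1/3}+\beta^2 .$$

The lemma follows because $5/7+1/3>1$. ∎

We turn to the epochs. At time $T_\ell$, the network average of OLD equals the true reward totals and counts of round 1 and epochs $0,\dots,\ell-2$. These are integers. Let $\mathcal S_\ell$ be the event that every peer's snapshot equals them.

**Lemma 4.** *$\mathbb P[\mathcal S_\ell\text{ fails}]\le\tau_\ell^{-2}$.*

*Proof.* The diagonal entries of $W_t^2$ are $1/3$. By symmetry, $\mathbb EW_t^2=(1/3-a)I+a\mathbf1\mathbf1^\top$ for some $a\ge0$. Thus $\mathbb E\|W_tx\|^2\le\|x\|^2/3$ whenever $x\perp\mathbf1$.

For at least $T_\ell/2$ rounds before the snapshot, the data it will contain undergo only averaging. At every peer their counts sum to at most $\tau_\ell/2$, and so do their reward totals. The squared deviation from the network average, summed over peers and entries, therefore starts below $\tau_\ell^3$. By Markov's inequality, some entry ends with an error of at least $1/2$ with probability at most $4\tau_\ell^33^{-T_\ell/2}$. This is at most $\tau_\ell^{-2}$ because $T_\ell\ge B\ln N$. ∎

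From now on $n_k(\ell)$, $L_k(\ell)$, $\theta(\ell)$, $\hat\kappa_k(\ell)$ and the word "settled" refer to the true totals. On $\mathcal S_\ell$, all peers act on these quantities.

Order the pulls of round 1 and of the epochs by round, and then by peer. We may assume that the successive rewards of arm $k$ in this order are read from an i.i.d. Bernoulli($\mu_k$) sequence. Write $\hat\mu_k[n]$ for the mean of its first $n$ terms. We use the standard maximal forms of the Hoeffding and Chernoff bounds (see, e.g., Ménard & Garivier, 2017). For $h,x>0$ and either sign,

$$\mathbb P[\exists n\ge h:\pm(\hat\mu_k[n]-\mu_k)\ge x]\le e^{-2hx^2},\qquad\mathbb P[\exists n\ge h:\kappa(\hat\mu_k[n],\mu_k)\ge x]\le e^{-hx}.\tag{4}$$

The second inequality is the lower-tail Chernoff bound combined with $\kappa(\cdot,\cdot)\le\mathrm{kl}(\cdot,\cdot)$.

**Lemma 5.** *For every arm $k$:*

*(i) $\mathbb P[L_k(\ell)>\mu_k+\epsilon]\le C(\tau_\ell\epsilon^2)^{-4}$ for all $\epsilon>0$.*

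*(ii) For $a>0$ and $1\le h\le\tau/2$, with $C_a$ depending only on $a$ and $\eta$,*

$$\mathbb P[\exists n\le h:\ n\,\kappa(\hat\mu_k[n],\mu_k)\ge a\ln(\tau/n)]\le C_a(h/\tau)^{a/(1+\delta)}.$$

*Proof.* (i) Split the possible counts into blocks $(u/2,u]$ with $u=\tau_\ell/2,\tau_\ell/4,\dots$. By (4), a block contributes at most $e^{-u\epsilon^2}(u/\tau_\ell)^4$. With $y=u\epsilon^2$, this equals $(\tau_\ell\epsilon^2)^{-4}y^4e^{-y}$. The sum of $y^4e^{-y}$ over a geometric progression of ratio 2 is bounded by an absolute constant.

(ii) Use the blocks $(u/(1+\delta),u]$ with $u=h(1+\delta)^{-s}$, $s\ge0$. By (4), a block contributes at most $(u/\tau)^{a/(1+\delta)}$. Sum over $s$. ∎

The next lemma says that arms are rarely settled too early. It is essential that the exponent for the optimal arm exceeds 1.

**Lemma 6.** *Let $1\le h\le\tau_\ell/(32K)$. Then*

$$\mathbb P[i^*\text{ is settled in epoch }\ell,\ n_{i^*}(\ell)\le h]\le C(h/\tau_\ell)^{1+\delta}.$$

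*If $\lambda_\ell(h)\ge4\kappa$, the corresponding probability for arm $i$ is at most $C(h/\tau_\ell)^c$.*

*Proof.* By Lemma 5(i), we have $\theta(\ell)\le\mu^*+\delta\eta/\sqrt h$ except with probability $CK(h/\tau_\ell)^4\le C(h/\tau_\ell)^3$. Assume this inequality. Let the arm in question be settled with count $n\le h$, and put $r=\sqrt{\ln(\tau_\ell/n)/n}\ge1/\sqrt h$.

For $i^*$, monotonicity and (3) give

$$(1+2\delta)r\le\sqrt{\hat\kappa_{i^*}}\le\sqrt{\kappa(\hat\mu_{i^*}[n],\mu^*)}+\delta r .$$

Apply Lemma 5(ii) with $a=(1+\delta)^2$.

For $i$, we have $\hat\kappa_i\ge\lambda_\ell(n)\ge\lambda_\ell(h)\ge4\kappa$, and also $\hat\kappa_i\ge r^2$. By monotonicity and (3),

$$r/2\le\sqrt{\hat\kappa_i}-\sqrt\kappa\le(\mu_i-\hat\mu_i[n])_+/\eta+\delta r .$$

Thus $\mu_i-\hat\mu_i[n]\ge\eta r/4$. By (2), Lemma 5(ii) applies with $a=\eta^2/8$. ∎

Since unsettled counts grow geometrically, Lemma 6 leads to lower bounds on the counts.

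**Lemma 7.** *Let $E\ge2$ and $m\ge1$ satisfy*

$$\tau_E\ge128K\max\{m,\ln\tau_E\}.\tag{5}$$

*Then $\mathbb P[n_{i^*}(E)<m]\le C(m/\tau_E)^{1+\delta}$. If moreover $\lambda_{E-2}(m)\ge4\kappa$, then $\mathbb P[n_i(E)<m]\le C(m/\tau_E)^c$.*

*Proof.* Put $h_s=16^{-s}m$ and $\ell_s=E-2s$. Let $S$ be the first $s\ge1$ with $\ell_s\le1$ or $h_s\le\ln\tau_{\ell_s}$. For $1\le s\le S$,

$$h_{s-1}\ge1,\qquad \frac{h_{s-1}}{\tau_{\ell_s}}=4^{2-s}\frac m{\tau_E},\qquad\frac{\tau_{\ell_s}}K\ge32\max\{h_{s-1},\ln\tau_{\ell_s}\}.\tag{6}$$

For $s=1$ this follows from the hypotheses. For $s\ge2$, use in addition that $h_{s-1}>\ln\tau_{\ell_{s-1}}$.

Let $k\in\{i,i^*\}$ and suppose $n_k(E)<m$. Take the first $s\ge1$ such that $s=S$ or $n_k(\ell_s)\ge h_s$. Then $n_k(\ell_s)\le n_k(\ell_s+2)<h_{s-1}$. So one of the following events occurs.

1. $\mathcal S_{\ell_s}$ fails. This has probability at most $\tau_{\ell_s}^{-2}$.
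2. Arm $k$ is settled in epoch $\ell_s$ with a count below $h_{s-1}$. Lemma 6 applies. For $k=i$ its extra hypothesis holds because $\lambda_{\ell_s}(h_{s-1})$ is nondecreasing in $s$.
3. $\mathcal S_{\ell_s}$ holds, $k$ is unsettled, and $s=S$ or $n_k(\ell_s)\ge h_s$, yet $k$ is pulled fewer than $h_{s-1}$ times in epoch $\ell_s$.

In the third case, either $\ell_s\le1$ or $n_k(\ell_s)+\ln\tau_{\ell_s}\ge h_s$. Given the history at time $T_{\ell_s}$, the choices made in the epoch are independent. By (6) and the sampling rule, the expected number of pulls of $k$ is at least $\max\{2h_{s-1},32\ln\tau_{\ell_s}\}$. The Chernoff bound shows that this case has probability at most $\tau_{\ell_s}^{-4}$.

Since $h_{s-1}\ge1$, index $s$ contributes at most $C(h_{s-1}/\tau_{\ell_s})^a$, where $a=1+\delta$ for $i^*$ and $a=c$ for $i$. By (6), these terms form a geometric series with the claimed sum. ∎

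Write $X_\ell=\kappa\tau_\ell$ and $\Lambda_\ell=\ln X_\ell$. We record when (5) holds. If $\Lambda_\ell\ge1$, then

$$\ln\tau_\ell\le\Lambda_\ell+1/\kappa\le\Lambda_\ell/(\eta\kappa).\tag{7}$$

For $A\ge B$, monotonicity of $x/\ln x$ gives

$$x\ge AK\ln K\quad\Longrightarrow\quad x/\ln x\ge KA/(2\ln A).\tag{8}$$

Also, $\sqrt x\ge(8/\delta)\ln x$ for $x\ge B$. As $B/(2\ln B)\ge256/\delta$, it follows that for $\ell\ge2$,

$$X_\ell\ge BK\ln K,\ \ m\le\frac{2\Lambda_\ell}{\delta\kappa}\quad\Longrightarrow\quad\text{(5) holds with }E=\ell,\ \text{ and }\ \frac{\tau_{\ell-2}}m\ge\sqrt{X_\ell}.\tag{9}$$

The last lemma shows that arm $i$ usually has more samples than it needs in order to be settled.

**Lemma 8.** *Let $E\ge2$, $X=X_E$ and $\Lambda=\Lambda_E$. If $X/(K\ln K)$ is large, then*

$$\mathbb P[n_i(E)<(1+20\delta)\Lambda/\kappa]\le CX^{-c}.$$

*Proof.* Let $F$ be the first epoch with $F\ge2$ and $X_F\ge BK\ln K$. Then $F\le E$.

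*Case 1: $\Lambda_F\ge\delta\Lambda$.* Take $m=2\Lambda_F/(\delta\kappa)$, so that $m\ge2\Lambda/\kappa\ge1$. We check that $\lambda_{F-2}(m)\ge4\kappa$.

- If $F>2$, then $X_{F-2}<\frac12BK\ln K$. The second term in the definition of $\lambda_{F-2}$ then exceeds $4\kappa$.
- If $F=2$, then (9) gives $\lambda_0(m)\ge B\Lambda_F/(2m)=B\delta\kappa/4\ge4\kappa$.

Lemma 7 and (9) yield $\mathbb P[n_i(F)<m]\le CX_F^{-c}\le CX^{-c\delta}$. Counts never decrease, so the claim follows.

*Case 2: $\Lambda_F<\delta\Lambda$.* Let $G$ be the first epoch with $\Lambda_G\ge\delta\Lambda$. Then $F<G\le E-2$ and $\Lambda_G\le\delta\Lambda+\ln2$. Take $m=\Lambda_G/(8\kappa)$, which is at least 1 for large $X$. By (9), $\lambda_{G-2}(m)\ge\Lambda_G/(2m)=4\kappa$.

Put $\epsilon=\delta\eta\sqrt\kappa$, and consider the following four conditions:

- $n_i(G)\ge m$;
- $\hat\mu_i[n]\ge\mu_i-\epsilon$ for all $n\ge m$;
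- $\theta(\ell)\le\mu^*+\epsilon$ for all $\ell\ge G$;
- $\mathcal S_\ell$ holds for all $\ell\ge G$.

By Lemma 7, (4), Lemma 5(i) and Lemma 4 respectively, they all hold except with probability

$$CX_G^{-c}+e^{-2m\epsilon^2}+CKX_G^{-4}+2\tau_G^{-2}.$$

Since $X_G\ge\max\{K,X^\delta\}$, this is at most $CX^{-c}$.

Assume the four conditions. By (3), $\hat\kappa_i(\ell)\le(1+2\delta)^2\kappa$ for all $\ell\ge G$. In any round $t$ of such an epoch, each peer therefore pulls $i$ with probability at least

$$q_t=\frac{1+\eta/2}{(1+2\delta)^2\kappa Nt}.$$

This is immediate if $i$ is settled. If $i$ is unsettled, it follows from $q_t\le2/X_\ell\le\min\{1/K,32m/\tau_\ell\}$.

Generate the choices from independent uniform variables $U_{u,t}$, so that peer $u$ pulls $i$ exactly when $U_{u,t}$ is at most its probability of pulling $i$. Under the four conditions,

$$n_i(E)\ge Y:=\sum_{T_G<t\le T_{E-1}}\ \sum_{u=1}^N\mathbf 1[U_{u,t}\le q_t].$$

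Over this range, $\sum1/t\ge\ln(T_{E-1}/T_G)-1\ge(1-\delta)\Lambda-3\ge(1-2\delta)\Lambda$. The variable $Y$ is a sum of independent indicators. Hence $Y\ge(1-\delta)\mathbb EY$ except with probability $\exp(-\delta^2\mathbb EY/2)\le X^{-c}$. Finally,

$$(1-\delta)\mathbb EY\ge\frac{(1+50\delta)(1-\delta)(1-2\delta)}{(1+2\delta)^2}\cdot\frac\Lambda\kappa\ge(1+20\delta)\frac\Lambda\kappa.\qquad∎$$

*Proof of Theorem 1.* In Steps 1–3, let $t$ lie in epoch $E$, write $X=X_E$ and $\Lambda=\Lambda_E$, and assume that $X/(K\ln K)$ is large. Put

$$\epsilon=\delta\eta\sqrt\kappa<\Delta/2,\qquad m=2B\Lambda/\kappa .$$

*Step 1: a good event.* Let $\mathcal A$ be the event that

- $\mathcal S_E$ holds;
- $L_k(E)\le\mu_k+\epsilon$ for all $k$;
- $|\hat\mu_k[n]-\mu_k|\le\epsilon/2$ for $k\in\{i,i^*\}$ and all $n\ge m$;
- $n_{i^*}(E)\ge m$.

By Lemma 4, Lemma 5(i) and (4), the first three conditions fail with total probability at most $CX^{-2}$.

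For counts $n\ge m$, the radius $2\sqrt{\ln(\tau_E/n)/n}$ is at most $\sqrt{2\kappa/B}\le\epsilon/2$. On $\mathcal A$ we therefore have $L_{i^*}(E)\ge\mu^*-\epsilon>L_i(E)$. So $i$ is not the leader, and $|\theta(E)-\mu^*|\le\epsilon$.

Let $\mathcal B$ be the event that

$$n_i(E)\ge\frac{b_E\Lambda}{(1-2\delta)^2\kappa}\quad\text{and}\quad|\hat\mu_i[n_i(E)]-\mu_i|\le\epsilon .$$

On $\mathcal A\cap\mathcal B$, (3) gives $\hat\kappa_i(E)\ge(1-2\delta)^2\kappa$. This is at least $\lambda_E(n_i(E))$, because $\ln(\tau_E/n_i(E))\le\Lambda$ and $X/(K\ln K)$ is large. Hence $i$ is settled, and it is pulled with probability

$$p_i\le\frac{1+\eta/2}{(1-2\delta)^2\kappa Nt}\le\frac{1+3\eta/4}{\kappa Nt}.\tag{10}$$

Note also that $\mathcal A$ and $n_i(E)\ge m$ together imply $\mathcal B$.

*Step 2: epochs $E\ge2$.* By (7) and (8), condition (5) holds. Lemma 7 gives

$$\mathbb P[\mathcal A^c]\le CX^{-2}+C(\Lambda/X)^{1+\delta}\le CX^{-1-\delta/2}.$$

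Since $b_E/(1-2\delta)^2\le1+20\delta$, Lemma 8 and (4) give $\mathbb P[\mathcal B^c]\le CX^{-c}$.

On $\mathcal A\setminus\mathcal B$ we have $n_i(E)<m$. If $i$ is unsettled, then $p_i\le32(m+\ln\tau_E)/\tau_E$. If $i$ is settled, then $\hat\kappa_i(E)\ge(\ln2)/m$, so $p_i\le2m/\tau_E$. By (7), $p_i\le C\Lambda/X$ in both cases. Combining this with (10),

$$\mathbb P[i_{j,t}=i]\le\frac{1+3\eta/4}{\kappa Nt}+C\Lambda X^{-1-c}+CX^{-1-\delta/2}.$$

Because $\kappa Nt\le2X$ and $X$ is large, (1) follows.

*Step 3: epochs $E\le1$ under condition (b).* The counts $n_i(E)$ and $n_{i^*}(E)$ are Binomial$(N,1/K)$. Moreover, $Km\le C(K/\Delta^2)\ln N\le N/2$. By the Chernoff bound, both counts are at least $m$ except with probability $2e^{-m/4}\le2X^{-2}$. So $\mathcal A\cap\mathcal B$ fails with probability at most $CX^{-2}$, and (10) again gives (1).

*Step 4: conclusion.* Under (b), every epoch has $X_E\ge\Delta^2N$, which is a large multiple of $K\ln K$. Steps 2 and 3 therefore cover all $t>T_0$. For $t\le T_0$ we have $\kappa t\le C\ln N$, so Lemma 3 implies (1). This proves (b), with some constant $C_1$.

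Now assume (a), with $C_\eta\ge C_1$ large enough. If $N\ge C_1(K/\Delta^2)^7$, then (b) applies, since $t^\star(\Delta)+\eta\le Ct^\circ(\Delta)$. Otherwise $\ln N\le C\ln(K/\Delta)$, so $t>T_2$. In addition, $X_E\ge\Delta^2Nt\ge C_\eta K\ln K$. Step 2 applies. ∎

## 4. Lower bounds: the burn-in cannot be shortened

In this section the algorithm is arbitrary. It may use unlimited messages and shared randomness, and it may know $\Delta$ and all the graphs.

**Theorem 9.** *Fix an algorithm, a peer $j$ and a round $t$.*

*(a) Let $\Delta\le1/4$ and $A\ge1$, and suppose that $q:=A/(\Delta^2Nt)\le1/(8K)$. Suppose that $\mathbb P[i_{j,t}=i]\le q$ for every suboptimal arm of every Bernoulli instance whose positive gaps are at least $\Delta$. Then $t\ge c_A\,t^\circ(\Delta)$, where $c_A>0$ depends only on $A$.*

*(b) Let $\eta\in(0,1/4]$ and $K\Delta\le\eta/2$, and let $N$ be large in terms of $\eta$. If $t\le t^\star(\Delta)-\eta$, there is a Bernoulli instance with one optimal arm and all other gaps equal to $\Delta$ on which $\mathbb P[i_{j,t}\ne i^*]\ge N^{-1+\eta/4}$.*

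The condition $q\le1/(8K)$ in (a) only asks that the bound be informative when summed over the arms.

*Proof.* The *cone* of a pull is the set of earlier pulls whose rewards can reach it through memory and messages. It is determined by the graphs. The cone of $(j,t)$ contains at most $\min\{3^{t-r},N\}$ pulls from round $r$, so its size is at most $V=\min\{3^t/2,Nt\}$.

Given the graphs and the algorithm's randomness, each choice is a function of the rewards in its cone. A cone also contains the cones of all its members. Likelihood ratios therefore factorize over the pulls in the cone, as they do for a single learner.

(a) We use a standard change of measure (see Garivier et al., 2019). Give arm 1 mean $1/2$ and every other arm mean $1/2-\Delta$. Then $i_{j,t}=1$ with probability at least $1/2$. Some other arm is pulled at most $V/(K-1)$ times in the cone in expectation. Raise its mean to $1/2+\Delta$. Now $i_{j,t}=1$ has probability at most $q$.

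We have $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le9\Delta^2$ and $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$. The chain rule and data processing give $9\Delta^2V/(K-1)\ge\frac12\ln\frac1{4q}$. Hence

$$\min\{3^t,Nt\}\ge\frac K{36\Delta^2}\ln\frac1{4q}.\tag{11}$$

Since $1/(4q)\ge2K$, this shows that $K\ln K/(N\Delta^2)=O(t)$ and $\ln(K/\Delta)=O(t)$. It also shows that $\ln N\le\ln\frac1{4q}+\ln\frac{4A}{\Delta^2}=O_A(3^t)$, so $\ln\ln N=O_A(t)$.

(b) Start from the instance in which every mean is $(1-\Delta)/2$. Choose the two arms $a,b$ with the fewest expected pulls in the cone of $(j,t)$, and let $n$ count their pulls in that cone. The expectation of $n$ is at most $3^t/K$.

Let $Q$ be the law obtained by raising both of these means to $1/2$. We have $\mathrm{kl}(\frac{1-\Delta}2,\frac12)\le\Delta^2$, and a pull in round $r$ has a cone of size at most $3^r/2$. By Pinsker's inequality, given the graphs, the law of the arm chosen in that pull changes by at most $\Delta3^{r/2}/2$ in total variation. Thus

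$$\mathbb E_Qn\le\frac{3^t}K+\sum_{r\ge1}3^{t-r}\frac{\Delta3^{r/2}}2\le\frac{3^t(1+K\Delta)}K.$$

Let $P_k$ be the law when arm $k$ has mean $(1+\Delta)/2$ and all others have mean $(1-\Delta)/2$. To each pull of $a$ or $b$ in the cone attach a sign $\zeta$. It equals $+1$ for a success on $a$ or a failure on $b$, and $-1$ otherwise. On the cone, the likelihood ratios of $P_a$ and $P_b$ with respect to $Q$ are $\prod(1+\Delta\zeta)$ and $\prod(1-\Delta\zeta)$.

Put $U=\sum\zeta$ and $\sigma^2=\Delta^2/(1-\Delta^2)$. The smaller of the two ratios equals

$$(1-\Delta^2)^{n/2}\exp(-|U|\operatorname{artanh}\Delta)\ge\exp(-\sigma^2n/2-\sigma|U|).$$

Under $Q$ each sign is conditionally fair, so $\mathbb E_QU^2=\mathbb E_Qn$. Let $y=\sigma^23^t(1+K\Delta)/K$. Since $i_{j,t}$ differs from at least one of $a$ and $b$, Jensen's inequality gives

$$P_a[i_{j,t}\ne a]+P_b[i_{j,t}\ne b]\ge\mathbb E_Q\exp(-\sigma^2n/2-\sigma|U|)\ge\exp(-y/2-\sqrt y).$$

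For $t\le t^\star(\Delta)-\eta$ and $K\Delta\le\eta/2$,

$$\frac y2\le3^{-\eta}(1+K\Delta)\frac{1+\Delta^2}{1-\Delta^2}\ln N\le e^{-\eta/2}\ln N\le\Big(1-\frac\eta3\Big)\ln N.$$

So one of the two error probabilities is at least $\frac12N^{-1+\eta/3}e^{-\sqrt{2\ln N}}$. For large $N$ this is at least $N^{-1+\eta/4}$. ∎

Fix $K$ and $\Delta\le\eta/(2K)$, and let $N\to\infty$. Theorems 1(b) and 9(b) place the onset of linear speedup between $t^\star(\Delta)-\eta$ and $t^\star(\Delta)+\eta$, up to rounding to a whole round. For any other fixed $\Delta\le1/4$, (11) shows that the onset is no earlier than $t^\star(\Delta)-4$.

## 5. Conclusions and further work

In PERFECTOVERLAY, each peer can match the Lai–Robbins error rate of a centralized learner, up to a factor $1+\eta$, long before any one reward has spread through the network. This needs no knowledge of the gaps and no larger messages than P2P-$\epsilon$-GREEDY sends. Our results are theoretical, and we have not tried to make $B$ or $C_\eta$ small.

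Two questions remain open. One is the exact onset for large gaps, where adaptive sampling in the first few rounds may help. The other is the optimal burn-in when each message may describe only one arm, as in the SLIM heuristic of Szörényi et al.
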